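# Safely Learning Linear Dynamics Beyond Two Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed to identify an unknown linear system when every experiment must stay in a safe polytope for $T$ steps, under all dynamics consistent with an ellipsoidal prior and past data. Ahmadi, Chaudhry, Sindhwani and Tu gave convex formulations for $T=1$ and $T=2$ and left the other finite horizons open. For priors that are weighted Frobenius balls, which include least-squares confidence ellipsoids, we give a safe learner that runs in time $N^{O(T^2)}$ on inputs of size $N$. Under the Exponential Time Hypothesis, the quadratic exponent is optimal, even for unweighted balls. If the prior is defined by a sum of two weighted squared Frobenius norms, certifying safety is coNP-hard at every horizon $T\ge3$. For general ellipsoids and $T\ge3$, the set of safe experiments may have no semidefinite representation of any size.

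## 1 Introduction

We consider a learner that identifies the system $x_{t+1}=A_\star x_t$ by choosing initial states and observing the resulting trajectories. Once started, an experiment runs for $T$ steps before it can be interrupted. A vehicle released during a flight test, for example, must stay inside its envelope until a backup controller takes over. A reactor must respect its temperature limits until the next intervention. In both cases, an experiment has to be certified for all $T$ steps and all plausible models. Each observation then removes models and enlarges the set of experiments that can be certified.

Ahmadi, Chaudhry, Sindhwani and Tu [1, 2] formalized this problem. They solved it by linear programming for $T=1$ and polyhedral priors, and represented the safe set by a semidefinite program for $T=2$ and ellipsoidal priors. The first open direction in the conclusion of [2] is the extension to horizons other than $1$, $2$ and $\infty$. The obstacle is that the state at time $T$ is a polynomial of degree $T$ in $n^2$ uncertain parameters, whereas the S-lemma behind the two-step result handles only quadratics.

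**Outline of contributions.**

- **A polynomial-time method at every fixed horizon.** For weighted Frobenius balls, we certify safety exactly and select nearly cheapest safe experiments in time $N^{O(T^2)}$. The key observation is that the plausibility of a trajectory depends only on two $T\times T$ Gram matrices.
- **A matching lower bound.** A constant fraction of the entries of these matrices can carry independent constraints. Under the Exponential Time Hypothesis (ETH), every safe learner therefore needs time $N^{\Omega(T^2)}$.
- **A threshold at three steps.** Adding a second weighted norm to the prior makes certification coNP-hard at $T=3$. We also prove, without any complexity assumption, that the semidefinite representation of [2] for general ellipsoids does not extend to any $T\ge3$.

## 2 Background

**Safe experiments.** The safety region is $S=\{x\in\mathbb R^n:h_i^\top x\le b_i\text{ for all }i\}$. For a set $U$ of $n\times n$ matrices, the *safe set* is
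$$\mathcal K_T(U)\triangleq\{x: A^tx\in S\text{ for all }A\in U,\ 0\le t\le T\}.$$
It is closed and convex, and it grows as $U$ shrinks.

**Observations.** A query $x$ reveals $A_\star x,\dots,A_\star^Tx$. We store the observed transitions as columns of matrices $X,Y$, so that $Y=A_\star X$. A prior set $U_0\ni A_\star$ is then reduced to $U=\{A\in U_0:AX=Y\}$.

**Priors.** An *ellipsoid* is a set on which a positive definite quadratic form in $A-A_0$ is at most some $\rho>0$. It is an *$r$-term ellipsoid* if it is given as
$$\Big\{A:\sum_{j=1}^r\operatorname{tr}\big((A-A_0)^\top P_j(A-A_0)V_j\big)\le\rho\Big\},\qquad P_j,V_j\succ0 .$$

**Example 1 (One-term priors).** The choice $P=V=I$ gives a Frobenius ball. Taking $P=I$ and a regularized design matrix for $V$ gives the usual confidence ellipsoid of least-squares identification [5].

**Learning problem.** A *learner* is a deterministic algorithm that receives $S$, $U_0$, $T$ and a tolerance $\varepsilon\in(0,1)$. For every $A_\star\in U_0$, it must satisfy two requirements.

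1. All queried trajectories stay in $S$ up to time $T$.
2. It eventually outputs $A_\star$ or *refuses*. It may refuse only if $\mathcal K_T(U_0)$ contains no Euclidean ball of radius $\varepsilon$.

Some form of refusal is necessary because the safe set can be empty. As in [2], we also want each query to have low cost $c^\top x$, for a given $c$ with $\|c\|\le1$. Our lower bounds hold even if cost is ignored.

### 2.1 Related work

The closest works are [1, 2]. Besides the results above, [2] bounds the number of trajectories needed generically and gives semidefinite inner approximations for $T=\infty$. Safe exploration with confidence bounds [3, 4] concerns the number of noisy observations, rather than the complexity of exact certification.

Many robust stability problems are NP-hard [6, 7], as is the optimization of cubic and biquadratic forms over spheres [8, 9]. The latter results suggest hardness for unrestricted ellipsoids at $T=3$. They do not identify the tractable priors or the dependence on $T$.

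Our algorithm uses the tractability of systems of few quadratic equations, due to Barvinok [10] and Grigoriev and Pasechnik [11], and applied to trust-region problems by Bienstock [12]. Describing an unknown linear map by Gram matrices of its inputs and outputs is also a known idea [13]. Our lower bound starts from a standard grouping of variables, as in [14]. The non-representability result rests on a theorem of Scheiderer [15].

We know of no earlier polynomial-time exact certification for Frobenius balls at $T\ge3$, and of no earlier tight bound in terms of the horizon.

## 3 Assumptions

**Assumption 1 (Bounded safety region).** *The set $S$ lies in the ball of known radius $R\ge1$ centered at the origin.*

The origin need not be safe, and no safe point is supplied to the learner.

**Assumption 2 (Ellipsoidal prior).** *The set $U_0$ is an ellipsoid containing $A_\star$.*

This is the prior used for two-step safety in [2]. No stability is assumed. All our hard instances use full-dimensional ellipsoids.

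**Assumption 3 (Exact rational data).** *The input and $A_\star$ are rational, and observations are exact.*

We write $N$ for their total encoding length, with $T$ in unary. In particular, $N$ depends on $\varepsilon$ only through its number of bits.

## 4 Proposed method

Let $U_0$ be a one-term ellipsoid, and write $\|D\|_{P,V}^2\triangleq\operatorname{tr}(D^\top PDV)$. The method alternates between updating the model and querying a safe point about which the model is still uncertain.

### 4.1 Initialization

The matrices $X,Y$ are initially empty, so $U=U_0$.

### 4.2 System estimation

Let $\hat A$ minimize $\|A-A_0\|_{P,V}$ subject to $AX=Y$, and set
$$\hat\rho\triangleq\rho-\|\hat A-A_0\|_{P,V}^2,\qquad \Sigma\triangleq V^{-1}-V^{-1}X(X^\top V^{-1}X)^+X^\top V^{-1}.$$
Here $^+$ denotes the pseudoinverse, and $x^\top\Sigma x'$ is the posterior covariance of the linear kernel $x^\top V^{-1}x'$. These quantities are rational and computable in polynomial time. By Pythagoras' theorem,
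$$U=\{\hat A+D: DX=0,\ \|D\|_{P,V}^2\le\hat\rho\}.\tag{1}$$

### 4.3 Safe sampling

**Feasibility criteria.** Fix $x\in S$, a time $1\le t\le T$ and a constraint $i$. Introduce unknown model errors $W=[w_0\cdots w_{t-1}]$ and define
$$x_0=x,\qquad x_{s+1}=\hat Ax_s+w_s,\qquad Z=[x_0\cdots x_{t-1}].$$
These are affine functions of $W$. With four further unknown $t\times t$ matrices $G,H,C,E$, consider the system
$$\begin{gathered}G=Z^\top\Sigma Z,\qquad H=W^\top PW,\qquad E=CG,\qquad HE=H,\\ \operatorname{tr}(C^\top H)<\hat\rho,\qquad h_i^\top x_t>b_i .\end{gathered}\tag{2}$$
We declare $x$ safe if (2) is infeasible for every $(t,i)$. The system has $O(T^2)$ constraints of degree at most two, regardless of the dimension and the amount of data. A solution yields a hyperplane separating $x$ from the safe set.

**Sampling rule.** Let $a$ be a nonzero column of $\Sigma$. To test a cost level $\lambda$, run the ellipsoid method on each of the two sets
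$$K_\pm(\lambda)\triangleq\{x\in\mathcal K_T(U):\pm a^\top x\ge0,\ c^\top x\le\lambda\},$$
accepting only points with $a^\top x\ne0$. A run fails when it certifies volume at most $(\varepsilon/2n)^n$. The level succeeds if either run finds a point.

If the level $R$ fails, refuse. Otherwise, bisect $[-R,R]$ down to length $\varepsilon$, keeping a successful upper endpoint. Query the point found for that endpoint.

**Stopping rule.** Output $\hat A$ as soon as $\Sigma=0$ or $\hat\rho=0$.

## 5 Safety and complexity guarantees

All proofs are in Appendix A.

**Theorem 5.1 (Safely learning under a one-term prior).** *Under Assumptions 1–3, with a one-term prior, the method of Section 4 is a learner with the following properties.*

- ***(Safety):*** *Every query belongs to the current safe set $\mathcal K_T(U)$.*
- ***(Identification):*** *At most $n$ queries are made.*
- ***(Cost):*** *Every query $x$ satisfies $c^\top x\le c^\top x'+2\varepsilon$ for all $x'$ whose $\varepsilon$-ball lies in the current safe set.*
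- ***(Time):*** *The running time is $N^{O(T^2)}$. Membership of a rational point in $\mathcal K_T(U)$ can be decided exactly within the same bound, with the point and data counted in $N$.*

If the safe set contains a ball of radius $r\ge\varepsilon$, convexity shows that each query is within $2\varepsilon(1+R/r)$ of the cheapest safe query. Thus the greedy step of [2] can be solved to high precision in polynomial time at every fixed horizon.

**Theorem 5.2 (Optimality of the exponent).** *Assume ETH. There are absolute constants $c_1>0$ and $T_0$ such that, for every fixed $T\ge T_0$, no learner for Frobenius balls runs in time $O(N^{c_1T^2})$. The same bound holds for deciding membership in $\mathcal K_T(U_0)$. Without assuming ETH, this membership problem is coNP-hard when $T$ is part of the input.*

In the hard instances, the safe set is either empty or contains an $\varepsilon$-ball. The bound therefore applies to every exploration strategy.

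**Theorem 5.3 (Beyond one term).** *Fix any $T\ge3$.*

- ***(Hardness):*** *For two-term ellipsoids, membership in $\mathcal K_T(U_0)$ is coNP-hard. No polynomial-time learner exists unless $\mathrm P=\mathrm{NP}$.*
- ***(No semidefinite representation):*** *There are a box $S\subset\mathbb R^{770}$ containing the origin in its interior and an ellipsoid $U_0$ such that $\mathcal K_T(U_0)$ is not a projection of a spectrahedron.*

| Prior | $T\le2$ [2] | Fixed $T\ge3$ (this work) |
|---|---|---|
| One term | semidefinite program | time $N^{O(T^2)}$, with the order of the exponent optimal under ETH |
| Two terms | semidefinite program | coNP-hard |
| Any ellipsoid | semidefinite program | coNP-hard, and in general no semidefinite representation |

## 6 Conclusion

Beyond two steps, the complexity of safe identification depends on the form of the prior. One-term ellipsoids are tractable at every fixed horizon, with an exponent of order $T^2$ that is optimal under ETH. Two terms suffice for hardness at three steps.

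These are worst-case results, and our algorithm is not intended as a practical solver. It may also refuse when the safe set is nonempty but thinner than $\varepsilon$. We leave open whether Frobenius balls admit a semidefinite representation at $T=3$.

## References

[1] A. A. Ahmadi, A. Chaudhry, V. Sindhwani, S. Tu. Safely learning dynamical systems from short trajectories. *L4DC*, 2021.

[2] A. A. Ahmadi, A. Chaudhry, V. Sindhwani, S. Tu. Safely learning dynamical systems. arXiv:2305.12284.

[3] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[4] M. Prajapat, J. Köhler, M. N. Zeilinger, A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650.

[5] Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

[6] A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. *Math. Control Signals Systems*, 1993.

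[7] S. Poljak, J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems*, 1993.

[8] Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE discussion paper, 2003.

[9] C. Ling, J. Nie, L. Qi, Y. Ye. Biquadratic optimization over unit spheres and semidefinite programming relaxations. *SIAM J. Optim.*, 2009.

[10] A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 1993.

[11] D. Grigoriev, D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, 2005.

[12] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 2016.

[13] N. Bousselmi, J. M. Hendrickx, F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM J. Optim.*, 2024.

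[14] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[15] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2018.

[16] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[17] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[19] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[20] T. Netzer, D. Plaumann. *Geometry of Linear Matrix Inequalities*. Birkhäuser, 2023.

## A Proofs

### A.1 Notations and cited results

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. Hausdorff distances between sets of matrices use the operator norm. We rely on four known results.

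**(F1) Few quadratics [11, Theorem 1.2].** A rational system of $k$ equations of degree at most two and encoding length $B$ can be tested for a real solution in time $B^{O(k)}$. If it is feasible, a solution is returned as a real univariate representation of degree and bit size $B^{O(k)}$. By root bounds and root isolation [16], its coordinates are at most $2^{B^{O(k)}}$ in absolute value. They can be approximated within $2^{-p}$ in time polynomial in $p$ and $B^k$.

**(F2) Central-cut ellipsoid method [17, Theorem 3.2.1 and its proof].** Let $K$ be a closed convex subset of the ball of radius $R$ in $\mathbb R^n$. Suppose an oracle, given a rational $y$, either accepts it, in which case $y\in K$, or returns a rational $g\neq0$ with $g^\top x\le g^\top y$ on $K$. Given $\upsilon\in(0,1)$, the method finds an accepted point or certifies $\operatorname{vol}(K)\le\upsilon$. The number and bit size of its oracle queries are polynomial in $n$, $\log R$ and $\log(1/\upsilon)$. The remaining work is polynomial in these quantities and the size of the answers.

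**(F3) One-in-three satisfiability [18, 19].** It is NP-complete to decide whether some assignment makes exactly one of the three literals in every clause true. Under ETH, there is $c_0>0$ such that instances with at most $\nu$ variables and $\nu$ clauses cannot be decided in time $O(2^{c_0\nu})$. This follows from sparsification and the standard linear-size reduction from 3-SAT.

**(F4) Spectrahedral shadows.** Projections of spectrahedra are closed under affine images, intersections with affine subspaces, and polarity [20]. The cone of nonnegative quartic forms in four variables is not such a projection [15].

### A.2 Proofs organization

1. **Upper bound (A.3):** we justify system (2) and prove Theorem 5.1.
2. **Encoding (A.4):** we turn satisfiability into few quadratic equations, and these into a cubic maximization.
3. **Clock construction (A.5):** we convert a gap in the maximum into an empty or full-dimensional safe set.
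4. **Lower bounds (A.6 and A.7):** we realize the cubic by linear dynamics and prove Theorems 5.2 and 5.3.

### A.3 Proof of safe learning under a one-term prior

**Lemma A.1 (Exact certification).** *Let $\hat\rho>0$. System (2) is feasible if and only if $h_i^\top A^tx>b_i$ for some $A\in U$. In time $N^{O(T^2)}$, one can decide feasibility and, if it holds, find a rational such $A$.*

*Proof.* We have $\Sigma=V^{-1/2}(I-\Pi)V^{-1/2}$, where $\Pi$ is the orthogonal projector onto the range of $V^{-1/2}X$. Hence
$$\Sigma X=0,\qquad\Sigma V\Sigma=\Sigma,\qquad DV\Sigma=D\ \text{ whenever }DX=0.\tag{3}$$

Suppose (2) holds, and set $D=WCZ^\top\Sigma$. Then $DX=0$. From $H(E-I)=0$ we get $(E-I)^\top W^\top PW(E-I)=0$, so $WE=W$. Consequently $DZ=WCG=W$, and $x_0,\dots,x_t$ is a trajectory of $\hat A+D$. Moreover,
$$\|D\|_{P,V}^2=\operatorname{tr}(C^\top HCG)=\operatorname{tr}(C^\top H).\tag{4}$$
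By (1), $\hat A+D$ belongs to $U$, and it violates the constraint.

Conversely, let $\hat A+D\in U$ violate the constraint. Shrinking $D$ slightly, we may assume $\|D\|^2_{P,V}<\hat\rho$. Let $Z$ contain its trajectory, set $W=DZ$, and define $G,H$ as in (2). Put $C=G^+$ and $E=CG$.

The matrix $F=V^{1/2}\Sigma Z$ satisfies $F^\top F=G$ and $W=DV^{1/2}F$ by (3). Since $FG^+G=F$, we have $WE=W$ and hence $HE=H$. The matrix $D'=WCZ^\top\Sigma$ satisfies
$$D'V^{1/2}=DV^{1/2}\,FG^+F^\top .$$
The factor $FG^+F^\top$ is an orthogonal projector, so $\|D'\|_{P,V}\le\|D\|_{P,V}$. Applying (4) to $D'$ gives $\operatorname{tr}(C^\top H)<\hat\rho$.

For the running time, replace each strict inequality $f>0$ by $f=y^2$ and $yy'=1$, with new variables $y,y'$. This gives $4t^2+4$ quadratic equations of total size polynomial in $N$, so (F1) applies.

The returned coordinates, including the variables $y'$, are bounded by $2^{N^{O(T^2)}}$. Both strict inequalities therefore have slack at least $2^{-N^{O(T^2)}}$. Approximate $WCZ^\top$ to $N^{O(T^2)}$ bits by a rational matrix $M$. Then $\hat A+M\Sigma$ preserves both the norm inequality and the violation. It fits the data exactly because $\Sigma X=0$. ∎

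*Proof of Theorem 5.1.* We build an oracle for $K_\pm(\lambda)$. Given $y$, it returns $\mp a$ if $\pm a^\top y\le0$. Otherwise it checks $c^\top y\le\lambda$ and $y\in S$, and applies Lemma A.1 to every $(t,i)$. It returns the normal of any violated inequality, namely $c$, $h_i$ or $(A^t)^\top h_i$, and accepts if there is none. A violated inequality with zero normal shows that the set is empty, and the run then fails.

Accepted points are exactly safe. Since $a^\top X=0$ and $a^\top x\ne0$, each query raises the rank of $X$. After at most $n$ queries, $\Sigma=0$. By (1) and (3), either stopping condition implies $U=\{\hat A\}$, so the output is $A_\star$.

Suppose the $\varepsilon$-ball around $x'$ is safe and $\lambda\ge c^\top x'+\varepsilon$. One of $K_\pm(\lambda)$ contains at least half of this ball, and so has volume greater than $(\varepsilon/2n)^n$. By (F2), the level succeeds. This applies to $\lambda=R$, because $\|x'\|+\varepsilon\le R$. Since safe sets only grow, every refusal is legitimate. It also shows that the lower endpoint of the bisection stays below $c^\top x'+\varepsilon$, which gives the cost bound.

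By (F2), the bit size of every query is polynomial in $N$, with a bound independent of earlier observations. All data therefore have polynomial size. There are polynomially many oracle calls, each taking time $N^{O(T^2)}$. ∎

### A.4 Proof of the encoding lemmas

**Lemma A.2 (Few quadratics with a gap).** *Take an instance of (F3) and an integer $k\ge1$. Set*
$$\Lambda\triangleq\max\{k,4^{\lceil\nu/k\rceil}\},\qquad\zeta\triangleq(200\Lambda^8)^{-1}.$$
*In time polynomial in $\Lambda$, one can construct $4k$ symmetric integer $d\times d$ matrices $Q_j$, with $d$ and all entries polynomially bounded in $\Lambda$, such that $q(u)\triangleq(u^\top Q_ju)_j$ has the following properties. If the instance is satisfiable, then $q(u)=0$ for some unit $u$. Otherwise, $\|q(u)\|>\zeta$ for every unit $u$.*

*Proof.* Split the variables into $k$ groups of size $\lceil\nu/k\rceil$, adding dummies if needed. Split the clauses into $k$ groups of at most that size. Number the assignments of each variable group by $a=1,\dots,\ell$, where $\ell\le\Lambda$.

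Define $\phi_{ia}\in\mathbb Z^k$ as follows. The base-four digits of its $j$th entry count, for each clause of group $j$, the literals made true by assignment $a$ of variable group $i$. For $i=1$, subtract the number having digit one for every clause of group $j$. Then $\|\phi_{ia}\|_\infty\le\Lambda$. Total counts are at most three, so $(a_i)$ is a satisfying assignment exactly when $\sum_i\phi_{ia_i}=0$.

In the variables $u_0,u_{ia},y_i$, take the following three forms for each $i$, and the $k$ entries of the last expression:
$$\sum_au_{ia}^2-u_0^2,\qquad\sum_aa\,u_{ia}^2-y_iu_0,\qquad\sum_aa^2u_{ia}^2-y_i^2,\qquad\sum_{i,a}\phi_{ia}u_{ia}^2 .\tag{5}$$
Doubling them gives integer matrices. A satisfying assignment gives a common zero, with $u_0=u_{ia_i}=1$, $y_i=a_i$ and all other coordinates zero.

Conversely, suppose all forms (5) are at most $\zeta$ in absolute value at a unit vector. The first and third forms give
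$$1\le(1+2k+k\ell^2)(u_0^2+\zeta)\le2\Lambda^3(u_0^2+\zeta),$$
so $u_0^2\ge1/(3\Lambda^3)$. Put $\mu_i=y_i/u_0$, so that $\mu_i^2\le3\Lambda^3$. Combining the first three forms with weights $\mu_i^2,-2\mu_i,1$ yields
$$\sum_a(a-\mu_i)^2u_{ia}^2\le(1+|\mu_i|)^2\zeta\le8\Lambda^3\zeta .$$
Let $a_i\in\{1,\dots,\ell\}$ be nearest to $\mu_i$. Then $\sum_{a\ne a_i}u_{ia}^2\le32\Lambda^3\zeta$, and the first form gives
$$\sum_a\big|u_{ia}^2-u_0^2\mathbf 1\{a=a_i\}\big|\le65\Lambda^3\zeta .$$
The last forms now imply $u_0^2\|\sum_i\phi_{ia_i}\|_\infty\le66\Lambda^5\zeta$. The integer vector $\sum_i\phi_{ia_i}$ thus has entries at most $198/200$ in absolute value, so it is zero. ∎

The next lemma applies to any symmetric integer matrices $Q_j$, not all zero. Let $\beta_j$ be the sum of the absolute values of the entries of $Q_j$, and let $\beta=\sum_j\beta_j$. For an integer $\kappa\ge3\beta$, define on $d\times d$ matrices
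$$\mathcal B(\Xi)\triangleq\kappa^2\Xi-2\sum_jQ_j\Xi Q_j,\qquad|\Xi|_{\mathcal B}^2\triangleq\langle\Xi,\mathcal B^{-1}\Xi\rangle .$$
The operator $\mathcal B$ is positive definite because $\sum_j\|Q_j\|_F^2\le\beta^2$. Define also
$$\theta(u)\triangleq\frac{\|q(u/\|u\|)\|^2}{2\kappa^2}\in[0,1/18],\qquad\theta(0)\triangleq0 .$$

**Lemma A.3 (A cubic that detects common zeros).**

1. *If $|\Xi|_{\mathcal B}^2\le5$, then*
$$v^\top(\kappa I+\Xi)u\le\kappa\|u\|\|v\|\big(1+(1-\theta(u))|\Xi|_{\mathcal B}\big).$$
2. *If $r_1,r_2,r_3\ge0$, $r_1^2+r_2^2+r_3^2\le5$ and $0\le\theta\le1/18$, then*
$$r_1r_2\big(1+(1-\theta)r_3\big)\le4-\theta .$$
*For $\theta=0$, equality requires $r_1=r_2=\sqrt2$ and $r_3=1$.*
3. *If $q(u)=0$ and $\|u\|^2=2$, then $u^\top(\kappa I+\Xi)u=4\kappa$ for some $\Xi$ with $|\Xi|_{\mathcal B}=1$.*

*Proof.* For unit vectors $u,v$, duality gives
$$\max_{|\Xi|_{\mathcal B}=1}v^\top\Xi u=\langle vu^\top,\mathcal B(vu^\top)\rangle^{1/2}=\sqrt{\kappa^2-2\langle q(u),q(v)\rangle}.$$
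This proves item 3. Write $\omega=\langle u,v\rangle$. Since $\|uu^\top-vv^\top\|_F^2=2(1-\omega^2)\le4(1-\omega)$,
$$-2\langle q(u),q(v)\rangle\le\|q(u)-q(v)\|^2-\|q(u)\|^2\le4\beta^2(1-\omega)-2\kappa^2\theta(u).$$
Using $\sqrt{\kappa^2+s}\le\kappa+s/(2\kappa)$ and writing $g=|\Xi|_{\mathcal B}$, we obtain
$$v^\top(\kappa I+\Xi)u\le\kappa\omega+\kappa g(1-\theta(u))+\frac{2g\beta^2}{\kappa}(1-\omega).$$
As $2g\beta^2\le\kappa^2$, item 1 follows by homogeneity in $u$ and $v$.

For item 2, use $r_1r_2\le(5-r_3^2)/2$ and the identity
$$\tfrac12(5-r_3^2)\big(1+(1-\theta)r_3\big)=4-\tfrac12(r_3-1)^2(r_3+3)-\tfrac\theta2r_3(5-r_3^2).$$
Both subtracted terms are nonnegative. If $|r_3-1|>1/2$, the first is at least $3/8$. Otherwise, the second is at least $\theta$. The equality case follows from the same identity. ∎

We need two elementary facts to express $|\cdot|_{\mathcal B}$ through Frobenius norms.

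**(G1)** A symmetric integer matrix $K$ with $K_{ii}\ge\sum_{j\ne i}|K_{ij}|$ equals $F^\top F$ for an explicit integer matrix $F$ with at most $\operatorname{tr}K$ rows. Take $|K_{ij}|$ rows equal to $e_i+\operatorname{sign}(K_{ij})e_j$ for each $i<j$, and complete the diagonal with rows $e_i$.

**(G2)** A linear map $\mathcal L$ with $\mathcal L\mathcal L^*=\mathcal B$ sends each centered Euclidean ball onto the $|\cdot|_{\mathcal B}$-ball of the same radius. Indeed, the two sets have the same support function.

### A.5 Proof of the clock construction

**Lemma A.4 (From a gap to a learning instance).** *Let $U^\flat$ be a nonempty compact set of $n\times n$ matrices, let $x,h$ be standard basis vectors, and let $1\le t_0\le T$. Write*
$$\mathrm{val}\triangleq\max_{A\in U^\flat}h^\top A^{t_0}x .$$
*Let $b$ and $\gamma\in(0,1]$ be rational. Let the integer $\Omega\ge2$ bound $|b|$ and the norms of the matrices in $U^\flat$. Let $\Theta$ be the shift $e_0\mapsto e_1\mapsto\dots\mapsto e_T\mapsto0$ on $\mathbb R^{T+1}$, and set $\widehat U=\{A\oplus\Theta:A\in U^\flat\}$.*

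*One can compute, in time polynomial in $n$, $T$ and the bit sizes of $b,\gamma,\Omega$, a polytope $S$ and a rational $\eta_0>0$ with the following property. For every compact $U$ within Hausdorff distance $\eta_0$ of $\widehat U$:*

- *if $\mathrm{val}\le b$, then $\mathcal K_T(U)$ contains the $\eta_0$-ball around $(x,e_0)$;*
- *if $\mathrm{val}\ge b+\gamma$, then $\mathcal K_T(U)$ is empty.*

*Proof.* Put $R_0=2\Omega^T$ and $n'=n+T+1$. For $\mu\ge0$, let $S_\mu$ consist of the pairs $(y,\tau)\in\mathbb R^n\times\mathbb R^{T+1}$ satisfying
$$\begin{gathered}\|\tau\|_\infty\le1+\mu,\qquad\textstyle\sum_j\tau_j\ge1-\mu,\\ \|y-x\|_\infty\le R_0(1-\tau_0)+\mu,\qquad h^\top y\le b+R_0(1-\tau_{t_0})+\mu .\end{gathered}$$
Choose
$$\mu=\frac{\gamma}{4nR_0^2},\qquad S=S_\mu,\qquad\eta_0=\frac{\mu}{5Tn'^2R_0^2(2\Omega)^T}.$$

Points of $S$ have norm at most $4n'R_0$, and the defining inequalities have normals of norm at most $n'R_0$. Perturb a starting point in $S$ and a matrix in $\widehat U$ by at most $\eta_0$ each. By telescoping the matrix powers, each state up to time $T$ moves by at most $5Tn'R_0(2\Omega)^T\eta_0$. The slack of each inequality thus changes by at most $\mu$.

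If $\mathrm{val}\le b$, all trajectories of $\widehat U$ from $(x,e_0)$ stay in $S_0$ up to time $T$. This proves the first claim.

Now suppose $(y,\tau)\in\mathcal K_T(U)$. Its trajectories under $\widehat U$ stay in $S_{2\mu}$. At time $T$ the clock coordinates sum to $\tau_0$, so $\tau_0\ge1-2\mu$. The constraints at times $0$ and $t_0$ then give
$$\|y-x\|_\infty\le3\mu R_0,\qquad h^\top A^{t_0}y\le b+3\mu R_0\quad\text{for all }A\in U^\flat .$$
Hence $\mathrm{val}\le b+3\mu R_0(1+n\Omega^T)\le b+3n\mu R_0^2<b+\gamma$. ∎

A learner with $\varepsilon\le\eta_0$ distinguishes the two cases when $U$ is an ellipsoid. Its first query must be safe for all rational $A\in U$, and hence, by density, must lie in $\mathcal K_T(U)$. It cannot identify $A_\star$ without a query. It therefore refuses in the second case, whereas it cannot refuse in the first.

In both applications below, we take the $Q_j$ from Lemma A.2 and set
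$$\theta_0=\zeta^2/(2\kappa^2),\qquad b=\kappa(4-\theta_0),\qquad\gamma=\kappa\theta_0 .$$
It then suffices to show that
$$\mathrm{val}\ge4\kappa\ \text{ for satisfiable instances},\qquad\mathrm{val}\le\kappa(4-\theta_0)\ \text{ otherwise}.\tag{6}$$

### A.6 Proof of the optimality of the exponent

Let $m\ge9$ be a perfect square with $\binom m2\ge4k$ and $T\ge7m+1$. Set $\kappa=\sqrt m\,\beta$.

**Step 1: one equation for each pair of times.** Index the $Q_j$ by distinct unordered pairs $\{s,t\}\subset\{1,\dots,m\}$. Let $\mathbf Q$ be the symmetric block matrix with the corresponding $Q_j$ in blocks $(s,t)$ and $(t,s)$, and zeros elsewhere. Its absolute row sums are at most $\beta$. By (G1),
$$\beta I\pm\mathbf Q=(F^\pm)^\top F^\pm,\qquad F^\pm=[F_1^\pm\cdots F_m^\pm],\qquad\|F^\pm\|^2\le2\beta .$$
Pad with zero rows so that every $F_s^\pm$ is $p\times d$, with $p=\beta md$. The map
$$\mathcal L(\Gamma)=\sum_s(F_s^-)^\top\Gamma F_s^+$$
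satisfies
$$\mathcal L\mathcal L^*(\Xi)=\sum_{s,t}(F_s^-)^\top F_t^-\,\Xi\,(F_t^+)^\top F_s^+=m\beta^2\Xi-2\sum_jQ_j\Xi Q_j=\mathcal B(\Xi).$$
Thus $m$ uses of a single unknown matrix $\Gamma$ encode up to $\binom m2$ equations.

**Step 2: a delay system.** The state is $(z,w^1,\dots,w^{T-2})$, with
$$z\in\mathbb R\oplus\mathbb R^p\oplus\mathbb R^d,\qquad w^j\in\mathbb R^d\oplus\mathbb R^p\oplus\mathbb R .$$
Number the three parts of each vector $0,1,2$. Let $U^\flat$ consist of the linear maps
$$w^1\leftarrow\Delta z,\qquad w^{j+1}\leftarrow w^j,\qquad z\leftarrow\sum_{j=2}^{T-1}M_jw^{j-1},$$
where $\Delta$ is any matrix with $\|\Delta\|_F^2\le5$. We call the fixed matrix $M_j$ a *link of length $j$*. With $\lambda_s=\lfloor(T-1)/3\rfloor+s$ for $s=1,\dots,m$, the nonzero links are as follows.

| Length | From part of $w$ | To part of $z$ | Matrix |
|---|---|---|---|
| $\lambda_s$ | 0 | 1 | $F_s^+$ |
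| $T-1-\lambda_s$ | 1 | 2 | $(F_s^-)^\top$ |
| $T-1$ | 0 | 2 | $\kappa I$ |

Let $x$ be the basis vector in part 0 of $z$, and let $h$ read part 2 of $w^1$. The trajectory satisfies $z_t=\sum_jM_j\Delta z_{t-j}$ for $t\ge1$, with $z_t=0$ for $t<0$. Also $w^1_T=\Delta z_{T-1}$. Hence $h^\top A^Tx$ is a sum over sequences of links of total length $T-1$.

We have $(T-1)/3<\lambda_s<(T-1)/2$, so such a sequence has at most two links. It is either the long link alone, or the two links with the same index $s$, in either order. Writing $\Delta_{ij}$ for the block from part $j$ of $z$ to part $i$ of $w^1$, we get
$$h^\top A^Tx=\Delta_{22}\big(\kappa I+\mathcal L(\Delta_{11})\big)\Delta_{00}+\Delta_{21}F^+(I_m\otimes\Delta_{02})(F^-)^\top\Delta_{10}.\tag{7}$$

**Step 3: the gap.** If the instance is satisfiable, Lemma A.3(3) and (G2) give a block-diagonal $\Delta$ for which (7) equals $4\kappa$.

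Otherwise, $\theta(u)\ge\theta_0$ for all $u\neq0$. Let $r_1,r_2,r_3$ be the Frobenius norms of $\Delta_{00},\Delta_{22},\Delta_{11}$, and let $r_1',r_2',r_3'$ be those of $\Delta_{10},\Delta_{21},\Delta_{02}$. These six blocks are distinct, so the numbers $\bar r_i=(r_i^2+r_i'^2)^{1/2}$ satisfy $\sum_i\bar r_i^2\le5$.

The second term of (7) is at most $2\beta r_1'r_2'r_3'$, and $2\beta\le2\kappa/3\le\kappa(1-\theta_0)$. Lemma A.3(1), (G2), the Cauchy–Schwarz inequality and Lemma A.3(2) give
$$\frac{h^\top A^Tx}{\kappa}\le r_1r_2+(1-\theta_0)(r_1r_2r_3+r_1'r_2'r_3')\le\bar r_1\bar r_2\big(1+(1-\theta_0)\bar r_3\big)\le4-\theta_0 .$$
This proves (6).

**Step 4: passing to a Frobenius ball.** Apply Lemma A.4 with $t_0=T$. The set $\widehat U$ consists of an integer matrix $A_0$ plus a perturbation supported on the rows of $w^1$ and the columns of $z$.

Put $\eta=\eta_0/3$. Let $J$ be diagonal, with entries $1/\eta$ on $z$, $\eta$ on $w^1$, and $1$ elsewhere. Define
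$$U=\{A_0+\eta^2J^{-1}EJ:\|E\|_F^2\le5\}.$$
The entry $E_{ij}$ is multiplied by $(\eta/J_{ii})(\eta J_{jj})$. This factor equals $1$ on the perturbed block and is at most $\eta$ elsewhere. Thus $U$ is within Hausdorff distance $\sqrt5\eta\le\eta_0$ of $\widehat U$.

After the change of coordinates $J$, the prior is the Frobenius ball of squared radius $5\eta^4$ around $JA_0J^{-1}$, and the safety region is $JS$. The safe set is empty for satisfiable instances. Otherwise, it contains the ball of radius $\varepsilon=\eta\eta_0$ around the known point $J(x,e_0)$. Either a learner or a membership test therefore decides satisfiability. To simulate the learner, take the center of the prior as $A_\star$.

**Step 5: parameters.** All dimensions and bit sizes above are polynomial in $\Lambda$ and $T$. The construction time and the size $N$ are thus at most $(\Lambda T)^{c_2}$ for an absolute constant $c_2$.

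For fixed $T\ge64$, let $m$ be the largest perfect square not exceeding $(T-1)/7$, and let $k=\lfloor\binom m2/4\rfloor$. Then $k\ge c_3T^2$ for an absolute $c_3>0$, and $\Lambda=O(4^{\nu/k})$. Put $c_1=c_0c_3/(2c_2)$, and choose $T_0\ge64$ with $c_1T_0^2\ge1$. For $T\ge T_0$, an $O(N^{c_1T^2})$ algorithm would decide satisfiability in time
$$O\big(\Lambda^{c_1c_2T^2}\big)=O(2^{c_0\nu}),$$
contradicting (F3).

When $T$ is part of the input, take $k=\nu$, the smallest admissible $m$, and $T=7m+1$. The reduction then runs in time polynomial in $\nu$. This proves Theorem 5.2. ∎

### A.7 Proof of the threshold at three steps

**Hardness.** Apply Lemma A.2 with $k=\nu$, and set $\kappa=3\beta$. On $\mathbb R\oplus\mathbb R^d\oplus\mathbb R^d\oplus\mathbb R$, let $U^\flat$ consist of the matrices
$$\begin{pmatrix}0&0&0&0\\u&0&0&0\\0&\kappa I+\Xi&0&0\\0&0&v^\top&0\end{pmatrix},\qquad\|u\|^2+\|v\|^2+|\Xi|_{\mathcal B}^2\le5 .$$
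With $x$ and $h$ the first and last basis vectors, $h^\top A^3x=v^\top(\kappa I+\Xi)u$. Lemma A.3 gives (6) with $t_0=3$.

It remains to approximate this prior by a two-term ellipsoid. We have
$$\mathcal B(\Xi)=\Big(\kappa^2-2\sum_j\beta_j^2\Big)\Xi+\sum_j\sum_\pm(\beta_jI\pm Q_j)\,\Xi\,(\beta_jI\mp Q_j).$$
By (G1), this equals $\sum_lF_l^\top F_l\,\Xi\,F_l'^\top F_l'$ for explicit integer matrices $F_l,F'_l$. Apply (G2) to the map $(\Gamma_l)_l\mapsto\sum_lF_l^\top\Gamma_lF_l'$. It follows that
$$U^\flat=\{A_0+L_1\Delta L_2:\ \Delta=\operatorname{diag}(u,\Gamma_1,\Gamma_2,\dots,v^\top),\ \|\Delta\|_F^2\le5\}$$
for integer matrices $A_0,L_1,L_2$.

Add dummy state coordinates until the state dimension is at least both dimensions of $\Delta$, and apply Lemma A.4. The set $\widehat U$ has the same form. Pad $L_1$ with zero columns and $L_2$ with zero rows to make them square. Label each row and column of $\Delta$ by the number of its diagonal block, using label $0$ for the padding.

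Let $\eta\le1/2$ be the reciprocal of an integer. The matrices $L_1+\eta I$ and $L_2+\eta I$ are invertible, since rational eigenvalues of integer matrices are integers. Let $J_1,J_2$ be diagonal, with entries $\eta^{\text{label}}$ for the rows and columns respectively. Let $U$ consist of the matrices $A_0+(L_1+\eta I)\Delta(L_2+\eta I)$, where $\Delta$ is now any square matrix with
$$\tfrac12\|J_1\Delta J_2^{-1}\|_F^2+\tfrac12\|J_1^{-1}\Delta J_2\|_F^2\le5 .$$
Substituting for $\Delta$ in terms of $A-A_0$ shows that $U$ is a two-term ellipsoid.

Entries of $\Delta$ with equal labels have weight $1$. All other entries have weight at least $\eta^{-2}/2$, so together they have Frobenius norm at most $\sqrt{10}\,\eta$. The Hausdorff distance between $U$ and $\widehat U$ is therefore $O\big(\eta(1+\|L_1\|)(1+\|L_2\|)\big)$. An $\eta$ of polynomial bit size makes it at most $\eta_0$. Lemma A.4 now proves the first part of Theorem 5.3.

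**No semidefinite representation.** Identify $\mathbb R^d$, for $d=256$, with $(\mathbb R^4)^{\otimes4}$. Let $q$ list the following quadratic forms, each doubled:

- the squared differences of entries related by a permutation of the four indices;
- the $2\times2$ minors of the $4\times64$ flattening.

A symmetric tensor with a rank-one flattening is a multiple of a fourth power. The unit zeros of $q$ are therefore
$$\mathcal V=\{\pm y^{\otimes4}:y\in\mathbb R^4,\ \|y\|=1\}.$$

Set $\kappa=3\beta$ and $n=3d+2=770$. Decompose $\mathbb R^n$ into four levels of dimensions $d+1,d,d,1$. Write any matrix as $A=\bar A+D$, where $\bar A$ contains the three blocks from one level to the next and $D$ contains all other blocks. Parametrize the blocks of $\bar A$ as
$$[\,u\ \ \ I+E\,],\qquad\kappa I+\Xi,\qquad v^\top .$$
For a rational $\eta\in(0,1]$, let $U_0$ be the ellipsoid
$$\|u\|^2+\|v\|^2+|\Xi|_{\mathcal B}^2+s\le5,\qquad s\triangleq\|E\|_F^2+\eta^{-2}\|D\|_F^2 .$$
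Let $\Omega\ge3$ bound $\|\bar A\|$ on $U_0$, independently of $\eta$.

Expand $e_n^\top(\bar A+D)^3e_1$. A term with exactly one factor $D$ vanishes, because that factor would have to advance exactly one level. The terms with two or three factors $D$ contribute at most $4\Omega\eta^2s$. Lemma A.3, rescaled to squared radius $5-s$, gives
$$e_n^\top A^3e_1\le\kappa(4-\theta(u))(1-s/5)+4\Omega\eta^2s\le\kappa\big(4-\theta(u)-s/3\big),\tag{8}$$
provided $\Omega\eta^2\le\kappa/10$.

For $t\ne3$, we have $e_n^\top\bar A^te_1=0$. We can therefore also choose $\eta$ small enough that $e_n^\top A^te_1<4\kappa$ for all $A\in U_0$ and all $t\le T$ with $t\ne3$. Define
$$S=\{x:\|x\|_\infty\le R_1,\ e_n^\top x\le4\kappa\},$$
where the integer $R_1$ exceeds $\|A^te_1\|$ for all $A\in U_0$ and $t\le T$.

The polar of $\mathcal K_T(U_0)$ is the convex hull of the origin and the compact set
$$\mathcal C=\{(A^t)^\top h_i/b_i:A\in U_0,\ 0\le t\le T,\ \text{all }i\}.$$
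Every point of $\mathcal C$ has first coordinate at most $1$. Equality holds only for the points $(A^3)^\top e_n/(4\kappa)$ with $e_n^\top A^3e_1=4\kappa$.

For such an $A$, (8) and Lemma A.3(1–2) force $s=0$ and $u\in\sqrt2\,\mathcal V$. By Lemma A.3(3), every such $u$ occurs. Moreover, $u$ maximizes $u'\mapsto v^\top(\kappa I+\Xi)u'$ on the sphere of radius $\sqrt2$, with value $4\kappa$. Hence $(\kappa I+\Xi)^\top v=2\kappa u$, and
$$(A^3)^\top e_n/(4\kappa)=(1,\ u/2,\ 0).$$
The slice of the polar with first coordinate $1$ is thus an affine copy of $\operatorname{conv}\mathcal V$.

Slicing $\operatorname{conv}\mathcal V$ by $\sum_{i,j}u_{iijj}=1$ gives $\operatorname{conv}\{y^{\otimes4}:\|y\|=1\}$. The affine map
$$f\mapsto\big(y\mapsto\|y\|^4-\langle f,y^{\otimes4}\rangle\big)$$
sends the polar of this last set onto the cone of nonnegative quartic forms in four variables. If $\mathcal K_T(U_0)$ were a projection of a spectrahedron, this cone would be one as well, contradicting (F4). This completes the proof of Theorem 5.3. ∎
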